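\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textbf{(\arabic*)},leftmargin=25pt}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal sample complexity of SGD for Tensor PCA: what step-sizes and momentum can achieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

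\begin{abstract}
We determine how many samples online SGD needs for order-$k$ Spiked Tensor PCA in dimension $n$ when its step-size and momentum coefficients may be arbitrary rotation-invariant functions of its state and the current sample. For $k\le4$, no such rule improves on the usual exponent $k-1$. For $k\ge5$ the gain is polynomial. A scalar preconditioner that only chooses between a step and its double recovers the spike from $O(n^{k/2+1-1/(k-1)})$ samples if $k$ is odd, and from $O(n^{k/2+1}\log n)$ samples if $k$ is even. These orders are optimal, even with any fixed number of momentum buffers. For step-size rules we identify the sharp threshold, including its constant, and we show that one adaptively weighted momentum buffer strictly improves on it.
\end{abstract}

\section{Introduction}

Many variants of stochastic gradient descent (SGD) keep stochastic gradients as their only search directions and modify the scalars that multiply them. Momentum, gradient normalization, line search and the rejection of samples are all of this kind. In high dimensions, where samples are scarce, one would like to know how much can be gained by choosing these scalars well.

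Scaling limits for the summary statistics of online SGD appear in \cite{SS} and were developed in general in \cite{BGJ24}. Jagannath, Jones-McCormick and Sarangian \cite{JJS} extended them to Polyak momentum (SGD-M) and to scalar preconditioners $\eta(x,Y)$ that depend on the iterate and the current sample. They showed that a fixed momentum rate amounts in the limit to a change of step-size, and that normalizing the gradient (SGD-U) can lower the critical signal strength in Spiked Tensor PCA. They also proposed a study of more general scalar preconditioners. We ask the extremal question: \emph{how many samples does the best such rule need from a random start?} The limits in \cite{JJS} cover $O(n)$ steps, which is not long enough to leave the equator.

For order-$k$ Tensor PCA \cite{MR} at constant signal strength, online SGD uses about $n^{k-1}$ samples \cite{BGJ21}. Partial traces \cite{HSSS}, smoothing of the landscape \cite{ADGM,BCR,DNGL} and overparameterization \cite{DGLF} approach or reach the conjectured computational threshold $n^{k/2}$. Each of these methods uses directions other than the gradient of the original loss at the current iterate. For single-index models, the learning rate can change the sample exponent of updates that use each sample twice, through an implicit transformation of the labels \cite{TME}. The idea of weighting each sample so as to maximize the expected gain in overlap is due to Kinouchi and Caticha \cite{KC}, who studied the perceptron.

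Lower bounds are known for adaptive contraction queries to a fixed matrix or $3$-tensor \cite{SER,Khoury}, for algorithms with bounded memory \cite{DH24}, and for statistical queries \cite{DH21}. In the last model the estimation threshold is $n^{k/2+1}$ for even $k$ and $n^{(k+1)/2}$ for odd $k$. These models do not contain the methods studied here, whose coefficients are exact nonlinear functions of an entire sample and whose scalar memory is unbounded.

\subsection{Contributions}

We find the optimal order of the sample complexity, for every $k$, over all rotation-invariant choices of step-sizes and momentum coefficients (Theorem~\ref{thm:main}). For $k\ge5$ the exponent lies strictly between $k/2$ and $k-1$. It is attained by a positive Markovian preconditioner of the form considered in \cite{JJS}. To our knowledge, it was not known that a step-size rule can change the exponent in this problem.

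For $k\ge5$ we also locate the sharp threshold for methods without momentum (Theorem~\ref{thm:sharp}). A single momentum buffer lowers this threshold by a constant factor. We determine how the gain grows with the number of buffers, up to a factor independent of that number.

\section{Main Result}

We first define the class of algorithms and give its optimal sample complexity, and then turn to sharp constants. The proofs are in the appendices.

Fix $k\ge2$ and $\lambda>0$. We observe i.i.d.\ tensors $Y_\ell=\lambda v^{\otimes k}+W_\ell$, where $v\in\RR^n$ is an unknown unit vector and $W_\ell$ has independent standard Gaussian entries. The loss is $L(x,Y)=\|Y-x^{\otimes k}\|^2$. We measure progress by the cosine
\[
m_\ell=\ip{x_\ell}{v}/\|x_\ell\|,
\]
with $m_\ell=0$ if $x_\ell=0$. This is the ratio denoted $m/R$ in \cite{JJS}. The algorithms studied there are
\begin{equation}\label{eq:sgd}
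p_{\ell+1}=\beta p_\ell-\delta\,\eta(x_\ell,Y_{\ell+1})\nabla L(x_\ell,Y_{\ell+1}),\qquad x_{\ell+1}=x_\ell+p_{\ell+1}.
\end{equation}
Write $O\cdot Y$ for the action of an orthogonal matrix $O$ on all $k$ indices of $Y$.

\begin{definition}\label{def:method}
A \textbf{scalar method with $d$ vectors} maintains a matrix $X_\ell\in\RR^{n\times d}$, whose first column is the iterate $x_\ell$, and a register $S_\ell$ with values in a standard Borel space. Initially $x_0$ is uniform on the unit sphere, the other columns are zero, and $S_0$ is an independent random seed. The update is
\[
X_{\ell+1}=\big[\,X_\ell\ \ \nabla L(x_\ell,Y_{\ell+1})\,\big]\,\mathsf C_\ell,\qquad (\mathsf C_\ell,S_{\ell+1})=\Psi(X_\ell,S_\ell,Y_{\ell+1}),
\]
where $\mathsf C_\ell\in\RR^{(d+1)\times d}$. The measurable map $\Psi$ may depend on $n,k,\lambda$ but not on $v$. It must be \emph{invariant}: $\Psi(OX,S,O\cdot Y)=\Psi(X,S,Y)$ for every orthogonal $O$.
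\end{definition}

We call the last $d-1$ columns momentum buffers. The class contains \eqref{eq:sgd} for every $\beta$ and every invariant $\eta$, with $d=2$ in general and $d=1$ when $\beta=0$. It also contains schedules, weight decay, projection to the sphere, exact line search, and step-sizes computed from invariants of any derivative of $L$. Invariance says that the rule has no preferred coordinates. Without some such restriction, the register could simply store the samples.

Define
\[
T_n=\begin{cases}
n\log n,&k=2,\\
n^{k-1},&k=3,4,\\
n^{\frac k2+1-\frac1{k-1}},&k\ge5\text{ odd},\\
n^{\frac k2+1}\log n,&k\ge6\text{ even},
\end{cases}
\qquad\qquad
\alpha=\begin{cases}\dfrac{k-2}{k-1},&k\text{ odd},\\[2mm] 1,&k\text{ even}.\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/2)$ and $d\ge1$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
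\item There are a step-size $\delta$, a positive invariant preconditioner $\eta(x,Y)$ and a deterministic time $T\le CT_n$ such that \eqref{eq:sgd}, with $\beta=0$ and a uniform start, satisfies $\PP(|m_T|\ge1-\eps)\ge1-\eps$.
\item Every scalar method with $d$ vectors satisfies
\[
\PP\Big(\max_{\ell\le cT_n}|m_\ell|>n^{-1/4}\Big)\le\eps .
\]
For $k\ge5$ one may take $c=c'd^{-\alpha}$, where $c'$ depends only on $k,\lambda,\eps$.
\end{enumerate}
\end{theorem}

\subsection{Sharp Thresholds for Adaptive Step-sizes}

Write $k-1=2j+\nu$ with $\nu\in\{0,1\}$, so that $\nu=1$ exactly when $k$ is even. Put
\[
\mu=\sqrt k\,\lambda,\qquad \sigma^2=(2j+2\nu-1)!!\;n^{-j-1},\qquad \sigma_d^2=\tfrac{d+1}2\,\sigma^2,\qquad
\varphi_d(q)=\mu^2\big(q^{k-1}+\sigma_d^2q^\nu\big),
\]
except that $\sigma=1$ when $k=2$. For $k\ge5$, the two terms of $\varphi_d$ balance at $q_d=\sigma_d^{1/j}$, and $n^{-3/4}\le q_d=o(n^{-1/2})$. The substitution $q=q_dz$ gives
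\begin{equation}\label{eq:Tstar}
T_d^\star:=n\int_{1/n}^1\frac{dq}{\varphi_d(q)}
=\frac{n\,q_d^{1-\nu}}{\mu^2\sigma_d^2}\int_{1/(nq_d)}^{1/q_d}\frac{dz}{z^\nu(1+z^{2j})}
\sim\Big(\frac2{d+1}\Big)^{\alpha}\frac{\Gamma_k}{\lambda^2}\,T_n,
\end{equation}
where
\[
\Gamma_k=\frac{\pi\,((k-2)!!)^{-\alpha}}{k(k-1)\sin\frac{\pi}{k-1}}\quad(k\text{ odd}),\qquad
\Gamma_k=\frac{k-4}{2k(k-2)\,(k-1)!!}\quad(k\text{ even}).
\]

\begin{theorem}\label{thm:sharp}
Let $k\ge5$ and $\eps\in(0,1/2)$.
\begin{enumerate}
\item Uniformly over scalar methods with one vector,
$\PP\big(\max_{\ell\le(1-\eps)T_1^\star}|m_\ell|>n^{-1/4}\big)\to0$.
\item For each fixed $d\ge1$ and all large $n$, some scalar method with $d$ vectors satisfies $\PP(|m_T|\ge1-\eps)\ge1-\eps$ at a deterministic time $T\le(1+\eps)T_d^\star$.
\end{enumerate}
\end{theorem}

Thus $T_1^\star$ is the sharp threshold for real-valued step-size rules. It is about $0.097\,n^{13/4}/\lambda^2$ for $k=5$, and $n^4\log n/(360\lambda^2)$ for $k=6$. Since $T_2^\star/T_1^\star\to(2/3)^\alpha$, adaptive momentum cannot be replaced by any step-size rule. This contrasts with the equivalence for fixed momentum in \cite{JJS}.

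\begin{remark}
Here is an informal reading of \eqref{eq:Tstar}. Near the equator, the best step-size increases $q=m^2$ by $\varphi_1(q)/n$ per sample. The first term of $\varphi_1$ comes from the population gradient. The second comes from the gradient \emph{noise}: a partial trace of the sample carries a faint copy of $v$, so the step-size can favour noise that happens to point towards $v$. This effect vanishes in the ballistic scaling limit. By Lemma~\ref{lem:Gbar}, an invariant step-size of bounded variance has covariance $O(n^{-1/2})$ with the component of the spherical gradient along $v$.
\end{remark}

\section{Examples}\label{sec:ex}

We now describe the algorithms behind the upper bounds. They use two vectors computed from a sample. For $x\ne0$, let $R=\|x\|$, $\theta=x/R$, $m=\ip\theta v$ and $P=I-\theta\theta^\top$. For $z\perp\theta$, put
\[
B_z=\sqrt k\,\Sym(\theta^{\otimes(k-1)}\otimes z),\qquad
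M_z=c_n\Sym(\theta^{\otimes\nu}\otimes P^{\otimes j}\otimes z).
\]
Here $\Sym$ averages over permutations of the indices, so $\|B_z\|=\|z\|$, and $c_n>0$ is chosen so that $\|M_z\|=\|z\|$. The \emph{spherical gradient} $g$ and the \emph{trace vector} $\tau$ are the elements of $\theta^\perp$ defined by
\[
\ip gz=\ip Y{B_z},\qquad \ip\tau z=\ip Y{M_z}.
\]
Then $g\sim\cN(\mu m^{k-1}Pv,P)$ is independent of $\ip Y{\theta^{\otimes k}}\sim\cN(\lambda m^k,1)$, and
\begin{equation}\label{eq:grad}
\nabla L(x,Y)=2kR^{k-1}\big(R^k-\ip Y{\theta^{\otimes k}}\big)\theta-2\sqrt k\,R^{k-1}g .
\end{equation}
Contractions like $\tau$ are the source of the gain in \cite{HSSS,ADGM,DNGL}. A scalar method cannot move along $\tau$, but it can use the invariant $\ip g\tau$.

\subsection{SGD-M and SGD-U}

These two algorithms see a sample only through its gradient. As a baseline, we record what a standard change of measure gives for all such algorithms.

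\begin{proposition}\label{prop:base}
Let $k\ge3$, $\eps>0$, and let $v$ be uniform. There is $c>0$ such that, for large $n$, every algorithm that accesses $Y_{\ell+1}$ only through $\nabla L(x_\ell,Y_{\ell+1})$ satisfies $\PP(\max_{\ell\le cn^{k-1}}|m_\ell|>n^{-1/4})\le\eps$.
\end{proposition}

\subsection{A Preconditioner with Two Step-sizes}

Let $\chi=2$ if $k\ge3$ and $\ip g\tau>0$, and let $\chi=1$ otherwise. Set
\begin{equation}\label{eq:eta}
\eta(x,Y)=\frac{\chi R^2}{2\sqrt k\,R^k+\delta\chi\ip x{\nabla L(x,Y)}}
\end{equation}
when the denominator is positive, and $\eta=1$ otherwise. The denominator only removes the effect of the radius. When it is positive, \eqref{eq:grad} shows that $x-\delta\eta\nabla L$ is a positive multiple of $\theta+\delta\chi g$.

\begin{proposition}\label{prop:two}
Let $\Lambda=\inf_{m>0}(m^{k-2}+\sigma m^{\nu-1})$ and $\delta=c_0\Lambda/n$, where $c_0=c_0(k,\lambda,\eps)>0$ is small enough. Then \eqref{eq:eta} satisfies Theorem~\ref{thm:main}(1).
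\end{proposition}

\subsection{Optimal Weights and Adaptive Momentum}\label{sec:block}

Keep the iterate at a unit vector $\theta$ for a block of $d$ samples, and let $g_i,\tau_i$ be the vectors computed from the $i$-th of them. Then move to $(\theta+V)/\|\theta+V\|$, where
\begin{equation}\label{eq:block}
V=\sum_{i=1}^d\Big(h_1+h_2\sum_{l=i}^d\frac{\ip{g_i}{\tau_l}}{\|g_i\|}\Big)g_i .
\end{equation}
The buffers hold $g_1,\dots,g_{d-1}$ and the register holds the inner products, so this is a scalar method with $d$ vectors. It makes $(d+1)/2$ comparisons per sample, which explains the factor in $\sigma_d^2$. Theorem~\ref{thm:sharp}(2) is attained by this method after a short warm-up, with the deterministic schedule for $h_1,h_2$ in Appendix~\ref{app:block}.

\section{Concluding Remarks}

For $k\ge5$, adaptive scalars close a polynomial part of the gap between online SGD and the threshold $n^{k/2}$. No fixed number of momentum buffers closes the rest. The span restriction is less severe in the other example of \cite{JJS}, the single-index model. There the smoothed gradient of \cite{DNGL} already lies in the span of the iterate and the feature vector.

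We have not determined the exact constant for $d\ge2$, or the best constant among positive step-sizes. It would also be interesting to treat non-Gaussian noise, for which our reduction by rotational symmetry is unavailable.

\appendix

\section{Proof of Theorem~\ref{thm:main}(2)}

Throughout the appendices, $n$ is large in terms of all fixed parameters, and $q^0=1$. Unless stated otherwise, the constant in $\lesssim$ depends only on $k$ and $\lambda$. We rely on two lemmas, which are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:mix}
Let $(A,B)$ be a bounded random pair of vectors in a Euclidean space with $\|A\|=\lambda$, and let $(A',B')$ be an independent copy. Put
\begin{gather*}
p(y)=\EE\,e^{\ip Ay-\lambda^2/2},\qquad \dot p(y)=\EE\big[\ip B{y-A}e^{\ip Ay-\lambda^2/2}\big],\\
\cK(t)=\EE\big[\big(t\ip B{B'}+t^2\ip A{B'}\ip{A'}B\big)e^{t\ip A{A'}}\big].
\end{gather*}
With norms taken under the standard Gaussian measure,
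\[
\|\dot p\|_2^2=\cK(1),\qquad \|\dot p\|_4^2\le\cK(3),\qquad \|1/p\|_4\le e^{5\lambda^2/2},\qquad \|p-1\|_4^2\le\EE e^{3\ip A{A'}}-1 .
\]
\end{lemma}

\begin{lemma}\label{lem:sphere}
Fix $D\ge1$ and $t\in\{1,3\}$. Let $\rho$ be the inner product of two independent uniform unit vectors in $\RR^{n-D}$. Put $r=q+(1-q)\rho$ and $F(r)=\exp(t\lambda^2r^k)$.
\begin{enumerate}
\item If $0\le q\le4n^{-1/2}$, then $|\EE F'(r)|+q\,\EE|F'(r)|+q\,\EE|F''(r)|\lesssim q^\nu n^{-j}$.
\item For all $q\in[0,1]$, we have $|\EE[\rho F(r)]|\lesssim1/n$. If $k\ge3$ and $q=o(n^{-1/2})$, then $\EE[\rho F(r)]=(1+o(1))\,t\mu^2\sigma^2q^\nu$.
\end{enumerate}
\end{lemma}

By invariance, the law of $(m_\ell)$ does not depend on $v$. We therefore take $v$ uniform and independent of the initialization. Put $D=d+1$.

\subsection{Reduction to Two Oracles}

A query is a matrix $U$ with orthonormal columns, and we write $w=U^\top v$. Each call to an oracle uses fresh randomness.
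\begin{itemize}
\item The \emph{gradient oracle} takes one column and returns $\mu w^{k-1}v+\cN(0,I_n)$.
\item The \emph{scrambled oracle} takes $D$ columns and returns $\lambda\tilde v^{\otimes k}+W$. Here $\tilde v=Uw+\sqrt{1-\|w\|^2}\,u$, and $u$ is a uniform unit vector orthogonal to the columns of $U$.
\end{itemize}

\begin{lemma}\label{lem:sim}
A step of a scalar method can be simulated by a gradient query at $\theta=x_\ell/\|x_\ell\|$, followed by one scrambled query.
\end{lemma}

\begin{proof}
If $x_\ell=0$, take any fixed unit vector $\theta$. Let $\Pi$ be the orthogonal projection onto the span of $\theta^{\otimes k}$ and the $B_z$, so that $\Pi Y=\ip Y{\theta^{\otimes k}}\theta^{\otimes k}+B_g$. From the answer $y$ of the gradient oracle, set
\[
g=Py,\qquad \ip Y{\theta^{\otimes k}}=\ip y\theta/\sqrt k+\cN(0,1-1/k).
\]
This gives $\Pi Y$ its correct law, and it determines $\nabla L$ by \eqref{eq:grad}. If $Y'$ is a fresh sample, then $Y=\Pi Y+(I-\Pi)Y'$ has the law of a sample, given $v$ and the past.

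Choose $U$ so that its range contains $\theta$, $g$ and the columns of $X_\ell$. These vectors span at most $D$ dimensions. Let $O$ be Haar distributed among the orthogonal maps that fix this range pointwise. It fixes $X_\ell$ and $\Pi Y$, and it commutes with $\Pi$. By invariance,
\[
\Psi(X_\ell,S_\ell,Y)=\Psi\big(X_\ell,S_\ell,\Pi Y+(I-\Pi)(O\cdot Y')\big).
\]
Finally, $O\cdot Y'$ has the law of the scrambled oracle's answer.
\end{proof}

Let $q_\circ=q_d$ for $k\ge5$, and $q_\circ=n^{-1/2}$ for $k\le4$. Consider any adaptive algorithm that makes $N=2\lfloor cT_n\rfloor+1$ queries $U_1,\dots,U_N$, and put $w_i=U_i^\top v$. It suffices to show that the event
\[
E=\Big\{\max_{i\le N}\|w_i\|^2>q_\circ\Big\}
\]
has probability at most $\eps$. We condition on the algorithm's own randomness, so that $U_i$ is a function of the first $i-1$ answers.

\subsection{Truncation}

Take a smooth $1$-Lipschitz radial map $\psi$ with $\psi(w)=w$ for $\|w\|^2\le q_\circ$, and with $\|\psi(w)\|^2\le\min(\|w\|^2,4q_\circ)$ for all $w$. Replace $w$ by $\psi(w)$ in both oracles. The original and truncated experiments can be coupled to agree until the first query with $\|w\|^2>q_\circ$. Hence $\PP(E)$ is unchanged, and we work with the truncated oracles from now on.

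Let $p_w$ be the density of a scrambled answer with parameter $w$, relative to the standard Gaussian measure. We apply Lemma~\ref{lem:mix} with $A=\lambda\tilde v^{\otimes k}$ and $B=\partial A/\partial w_a$, so that $\dot p=\partial_ap_w$. For independent scramblings with parameters $w$ and $w'$,
\[
\ip{\tilde v}{\tilde v'}=\ip w{w'}+\sqrt{1-\|w\|^2}\sqrt{1-\|w'\|^2}\,\rho .
\]
The quantity $\cK(3)$ is the mixed derivative of $\EE F(\ip{\tilde v}{\tilde v'})$ in $w_a$ and $w_a'$ at $w'=w$, with $t=3$. For $q=\|w\|^2\le4n^{-1/2}$, Lemma~\ref{lem:sphere}(1) therefore gives
\begin{equation}\label{eq:dp}
\sum_{a=1}^D\|\partial_ap_w\|_4^2\le\EE\Big[\Big(D+\frac{q\rho}{1-q}\Big)F'(r)+q(1-\rho)^2F''(r)\Big]\lesssim Dq^\nu n^{-j}.
\end{equation}

\subsection{The Cases $k=2$ and $k\ge5$}

Let $h_i(v)$ be the likelihood of the first $i$ answers. It is smooth and positive in $v$. Let $J_i=\EE\|\nabla\log h_i(v)\|^2$, with the gradient taken on the sphere, and let $I_i$ be the mutual information between $v$ and these answers.

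The scores of successive answers are martingale differences. Thus $J_i-J_{i-1}$ is the expected trace of the Fisher information of the $i$-th answer. Put $q=\|\psi(w_i)\|^2$. For a gradient query, this trace is at most the squared Frobenius norm of the Jacobian of $v\mapsto\mu\psi(\ip\theta v)^{k-1}v$, which is
\[
\lesssim nq^{k-1}+q^{k-2}\lesssim n(q+1/n)^{k-1}.
\]
For a scrambled query, the map $v\mapsto\psi(U^\top v)$ is $1$-Lipschitz. By \eqref{eq:dp}, the trace is then at most
\[
\sum_a\int\frac{(\partial_ap)^2}{p}\le\|1/p\|_2\sum_a\|\partial_ap\|_4^2\lesssim Dq^\nu n^{-j}.
\]
We have $Dn^{-j}\lesssim n\sigma_d^2$, and the truncation gives $(q+1/n)^{2j}\lesssim\sigma_d^2$. So for either oracle,
\begin{equation}\label{eq:J}
J_i-J_{i-1}\lesssim n\sigma_d^2\;\EE\big(\|w_i\|^2+1/n\big)^\nu .
\end{equation}

We pass from Fisher information to mutual information as in \cite{ALPC}. The uniform measure on the sphere satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(h)\le\frac1{2(n-2)}\int\|\nabla h\|^2/h$; see \cite[Chapter~5]{BGL}. Applying it to $h_i$ and integrating over the answers gives $I_i\le J_i/n$.

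For fixed $U$, the variable $n\|U^\top v\|^2$ is the conditional mean of $\|U^\top Z\|^2$ given $Z/\|Z\|=v$, where $Z$ is standard Gaussian. Jensen's inequality gives
\begin{equation}\label{eq:mgf}
\EE\exp\big(n\|U^\top v\|^2/4\big)\le2^{D/2}.
\end{equation}
The Donsker--Varadhan inequality bounds the mean of a function under a joint law by the mutual information plus its log-exponential moment under the product of the marginals. Together with \eqref{eq:mgf}, it yields
\begin{equation}\label{eq:DV}
\frac n4\,\EE\|w_{i+1}\|^2\le\frac{J_i}n+D,\qquad
\frac n4\,\EE\max_{i\le N}\|w_i\|^2\le\frac{J_N}n+D+\log N .
\end{equation}

Take $c=c'd^{-\alpha}$. If $k$ is odd, \eqref{eq:J} gives $J_N\lesssim Nn\sigma_d^2$. Since $nq_d/\sigma_d^2\asymp d^{-\alpha}T_n$, Markov's inequality and \eqref{eq:DV} give
\[
\PP(E)\lesssim\frac{N\sigma_d^2+D+\log N}{nq_d}\lesssim c'+o(1).
\]
If $k$ is even, put $\Theta_i=D+J_i/n$. By \eqref{eq:J} and \eqref{eq:DV}, we have $\Theta_i\le(1+C\sigma_d^2/n)\Theta_{i-1}$. Since $n\sigma_d^{-2}\log n\asymp T_n/d$, it follows that $\Theta_N\le Dn^{C'c'}$. Also $nq_\circ\ge n^{1/4}$, so $\PP(E)\to0$ once $C'c'<1/4$. In both cases a small $c'$ independent of $d$ suffices.

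\subsection{The Cases $k=3,4$, and Proposition~\ref{prop:base}}

Here constants may depend on $d$. Let $\mathbb Q$ be the experiment in which $\psi$ is replaced by zero. Under $\mathbb Q$, the queries are independent of $v$. Thus \eqref{eq:mgf} gives $\mathbb Q(E)\to0$, and $\EE_{\mathbb Q}\|w_i\|^{2s}=O(n^{-s})$ for each fixed $s\ge1$.

Put $q=\|\psi(w_i)\|^2$. The relative entropy of a gradient answer under $\mathbb Q$, with respect to its law under $\PP$, is $\mu^2q^{k-1}/2$. For a scrambled answer it is at most
\[
\int\frac{(p_0-p_{\psi(w_i)})^2}{p_{\psi(w_i)}}\lesssim\|p_{\psi(w_i)}-p_0\|_4^2\lesssim q^{1+\nu}n^{-j},
\]
where we integrated \eqref{eq:dp} along the segment from $0$ to $\psi(w_i)$. For $k=3,4$ we have $1+\nu+j=k-1$. The chain rule then gives $\mathrm{KL}(\mathbb Q\,\|\,\PP)\lesssim Nn^{1-k}$, and Pinsker's inequality gives $\PP(E)\lesssim\sqrt c+o(1)$.

If the scrambled oracle is never called, the same argument with $q_\circ=n^{-1/2}$ applies to every $k\ge3$. This proves Proposition~\ref{prop:base}. \qed

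\section{Proof of Theorem~\ref{thm:sharp}(1)}

The first step is to measure how well the invariants of a sample predict the useful component of its gradient. Put $f_1(m)=\mu m^{k-1}(1-m^2)$.

\begin{lemma}\label{lem:Gbar}
Fix a unit vector $\theta$ and $m\in[-1,1]$, and put $q=m^2$. Let $\tilde v=m\theta+\sqrt{1-q}\,u$, where $u$ is a uniform unit vector in $\theta^\perp$. Let $Y=\lambda\tilde v^{\otimes k}+W$ and $\bar G=\EE[\ip g{\tilde v}\mid Y]$. Then $\operatorname{Var}\bar G\lesssim1/n$. Moreover, for $k\ge5$ and fixed $K$,
\[
\EE\bar G^2\le(1+o(1))\,\varphi_1(q)\qquad\text{uniformly over }q\le Kq_1 .
\]
\end{lemma}

\begin{proof}
Take $A=\lambda\tilde v^{\otimes k}$ and $B=B_{P\tilde v}$ in Lemma~\ref{lem:mix}. Then $\ip g{\tilde v}=f_1(m)+\ip BW$, and Bayes' rule gives $\bar G=f_1(m)+\dot p(Y)/p(Y)$. Hence $\EE\bar G=f_1(m)$, and
\[
\operatorname{Var}\bar G=\int\frac{\dot p^2}p\le\|\dot p\|_2^2+\|\dot p\|_4^2\,\|1/p\|_4\,\|p-1\|_4\le\cK(1)+C\cK(3)\|p-1\|_4 .
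\]
In the notation of Lemma~\ref{lem:sphere} with $D=1$,
\[
\ip A{A'}=\lambda^2r^k,\qquad \ip B{B'}=(1-q)\rho,\qquad \ip A{B'}=\ip{A'}B=\mu m^{k-1}(1-q)\rho .
\]
Therefore $\cK(t)=t(1-q)\EE[\rho F(r)]+O(q^{k-1}/n)$. The norm $\|p-1\|_4$ is always bounded, and it tends to zero uniformly for $q\le Kq_1$. Both claims now follow from Lemma~\ref{lem:sphere}(2) and the bound $f_1^2\le\mu^2q^{k-1}$.
\end{proof}

By the substitution used in \eqref{eq:Tstar}, we can choose $K$ large and $\vartheta>0$ small so that
\begin{equation}\label{eq:choice}
n\int_{n^{-1+3\vartheta}}^{Kq_1}\frac{dq}{\varphi_1(q)}\ge(1-\eps/2)\,T_1^\star .
\end{equation}
Put $\omega=n^{-1+2\vartheta}$ and $\omega_0=n^{-1+\vartheta}$.

\subsection{One Step}

Condition on the past. If the iterate is zero, it stays zero. Otherwise, \eqref{eq:grad} shows that the new direction is $\theta\cos\phi+(g/\|g\|)\sin\phi$ for some angle $\phi$. If the new iterate is zero we take $\phi=0$, which can only increase the new value of $q=m^2$.

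The angle is a function of $Y$ that is invariant under the orthogonal maps fixing $\theta$. Put $\gamma=\ip gv/\|g\|$. The joint law of $(\phi,\gamma)$ thus depends on $v$ only through $m$, and we may compute it in the model of Lemma~\ref{lem:Gbar}. Call the step \emph{good} if $\gamma^2\le\omega_0$. By Gaussian tail bounds, this fails with probability at most $e^{-cn^\vartheta}$.

Suppose $\omega\le q\le Kq_1$, and put $y=m\sin\phi$. On a good step, the change in $q$ satisfies
\[
\Delta q\le-y^2+2y\gamma\cos\phi+\gamma^2\sin^2\phi\le\Xi:=-(1-n^{-\vartheta})y^2+2y\gamma\cos\phi .
\]
If $y^2>9\omega_0$, then $\Xi<0$ on a good step. In that case we redefine $y=0$. This preserves the bound $\Delta q\le\Xi$ on good steps and keeps $y$ a function of $Y$. On a good step we now have $|\Xi|\le5|y|\sqrt{\omega_0}\le\omega$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
e^{\Delta q/\omega}\le1+\omega^{-1}\big[-(1-26n^{-\vartheta})y^2+2y\gamma\cos\phi\big].
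\]
The right side is always $O(n)$ in absolute value. So we may take its expectation over all steps, good or not, at a cost of $O(ne^{-cn^\vartheta})$.

Conditioning on $Y$ replaces $\gamma$ by $\bar\gamma=\bar G/\|g\|$. Maximizing over $y$ then bounds the bracket by $(1+o(1))\bar\gamma^2$. We have $|\bar\gamma|\le1$, and $\|g\|^2\ge n-n^{3/4}$ except with probability $e^{-c\sqrt n}$. Hence Lemma~\ref{lem:Gbar} gives
\begin{equation}\label{eq:onestep}
\EE\big[e^{\Delta q/\omega};\ \text{good}\big]\le\exp\Big(\frac{(1+\eps/2)\varphi_1(q)}{n\omega}\Big),\qquad \omega\le q\le Kq_1 .
\end{equation}
The exponentially small errors are absorbed because $\varphi_1(\omega)$ is at least a fixed power of $1/n$.

If instead $q<\omega$, then after a good step the new value is at most $q+\gamma^2\le2\omega$.

\subsection{Comparison with a Deterministic Curve}

Let $T=\lfloor(1-\eps)T_1^\star\rfloor$, and define
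\[
Q_0=n^{-1+3\vartheta},\qquad Q_{\ell+1}=Q_\ell+(1+\eps/2)\varphi_1(Q_\ell)/n .
\]
As $\varphi_1$ is increasing, $n\int_{Q_0}^{Q_T}dq/\varphi_1\le(1+\eps/2)T$. By \eqref{eq:choice}, $Q_T\le Kq_1\le n^{-1/2}$.

Let $\ell_*$ be the first time that $m_\ell^2>Q_\ell$. Let $H_\ell=\exp((m_\ell^2-Q_\ell)/\omega)$ if $m_0^2\le\omega$ and the first $\ell$ steps are good, and let $H_\ell=0$ otherwise. For $\ell<\ell_*\wedge T$, the two cases above give
\[
\EE[H_{\ell+1}\mid\text{past}]\le H_\ell+e^{2-n^\vartheta}.
\]
Thus $\EE H_{\ell_*\wedge T}\le(T+1)e^{2-n^\vartheta}\to0$. With probability tending to one, $m_0^2\le\omega$ and all $T$ steps are good. On that event, $\ell_*\le T$ forces $H_{\ell_*}\ge1$. Hence $\PP(\ell_*\le T)\to0$. \qed

\section{Proofs for the Examples}

We begin with three lemmas. Put $f_2(m)=\mu\sigma m^\nu(1-m^2)^{j+1}$, $G=\ip gv$ and $\zeta=\ip g\tau/\|g\|$. Note that $\EE G=f_1(m)$.

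\begin{lemma}\label{lem:trace}
Let $k\ge3$. Given $\theta$, the vector $\tau$ is independent of $g$ and has law $\cN(aPv,P)$, where $a=(1+O(1/n))\mu\sigma\sqrt n\,m^\nu(1-m^2)^j=o(1)$. Uniformly over $m$ with $m^\nu\ge0$,
\[
\EE[\zeta G]\ge(1-o(1))f_2(m),\qquad \EE[\mathbf 1_{\zeta>0}\,G]\ge\tfrac12f_1(m)+\tfrac13f_2(m).
\]
\end{lemma}

\begin{proof}
The isometries $z\mapsto B_z$ and $z\mapsto M_z$ have orthogonal ranges, since their values have $k-1$ and $\nu$ indices along $\theta$ respectively. This gives the independence and the law of $\tau$, with $a=\lambda c_nm^\nu(1-m^2)^j$.

For a unit vector $z$, the number $c_n^{-2}$ is the average inner product of $\theta^{\otimes\nu}\otimes P^{\otimes j}\otimes z$ with its $k!$ permutations. Exactly $2^jj!$ permutations preserve the set of $j$ pairs and fix the remaining indices, and each of these contributes $(n-1)^j$. Any other permutation contributes zero or closes fewer than $j$ traces of $P$. Hence
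\[
c_n^2=(1+O(1/n))\frac{k!}{2^jj!\,n^j}=(1+O(1/n))\,kn\sigma^2 .
\]

Given $g$, we have $\zeta\sim\cN(aG/\|g\|,1)$. With $\Phi_0$ the standard normal distribution function,
\[
\EE[\zeta G]=a\,\EE\frac{G^2}{\|g\|},\qquad
\EE[\mathbf 1_{\zeta>0}G]=\frac{f_1}2+\EE\Big[\Big(\Phi_0\Big(\frac{aG}{\|g\|}\Big)-\frac12\Big)G\Big].
\]
For $|m|<1$, the variable $G/\sqrt{1-m^2}$ is Gaussian with bounded mean and unit variance, and $\|g\|/\sqrt n\to1$ in probability. So $\EE[G^2/\|g\|]\ge(1-o(1))(1-m^2)/\sqrt n$. Both bounds follow, using $|aG|/\|g\|\le a=o(1)$ and $\Phi_0'(0)>1/3$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\theta$ move to $(\theta+V)/\|\theta+V\|$, where $V\perp\theta$ is random. Suppose that $\ip Vv$ and $\|V\|/\sqrt n$ are $O(s)$ in $L^6$, with $s=O(1/n)$. Then
\[
\EE\Delta m\ge\EE\ip Vv-\tfrac12|m|\,\EE\|V\|^2-O(ns^3),\qquad \EE(\Delta m)^2=O(s^2).
\]
\end{lemma}

\begin{proof}
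The new cosine is $(m+\ip Vv)(1+\|V\|^2)^{-1/2}$. Hence $|\Delta m-\ip Vv|\le\frac12\|V\|^2(|m|+|\ip Vv|)$, and H\"older's inequality gives both bounds.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $(m_\ell)$ be bounded and adapted to $(\cF_\ell)$. Let $b_\ell,s_\ell,t_\ell$ be deterministic, with $t_\ell$ positive and nondecreasing, and write $\Delta$ for forward differences. Suppose that for $\ell<T$ we have $\EE[(\Delta m_\ell-\Delta b_\ell)^2\mid\cF_\ell]\le s_\ell^2$, and that
\[
\EE[\Delta m_\ell\mid\cF_\ell]\ge\Delta b_\ell\qquad\text{whenever } b_\ell-t_\ell\le m_\ell<b_\ell .
\]
Then $\PP(m_0\ge b_0,\text{ and }m_\ell<b_\ell-t_\ell\text{ for some }\ell\le T)\le20\sum_{\ell<T}s_\ell^2/t_\ell^2$.
\end{lemma}

\begin{proof}
Let $y_\ell=m_\ell-b_\ell$, and let $M_\ell$ be its martingale part, with $M_0=0$. The H\'ajek--R\'enyi--Chow inequality \cite{Chow} states that $\PP(\max_\ell|M_\ell|/t_\ell\ge x)\le x^{-2}\sum_\ell\EE(\Delta M_\ell)^2/t_{\ell+1}^2$. Combine it with Chebyshev's inequality. Outside an event of the stated probability, we get $|M_\ell|<t_\ell/4$ and $|\Delta y_\ell|<t_\ell/2$ throughout.

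Suppose that $y_0\ge0$ and that $\ell$ is the first time with $y_\ell<-t_\ell$. Let $i<\ell$ be the last earlier time with $y_i\ge0$. The drift of $y$ is nonnegative at times $i+1,\dots,\ell-1$. So $y_\ell\ge y_{i+1}+M_\ell-M_{i+1}>-t_\ell$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

Constants may now depend on $\eps$, but not on $c_0\le1/2$. The denominator in \eqref{eq:eta} is positive whenever $2\delta\sqrt k\ip Y{\theta^{\otimes k}}<1$. Since $\delta\le1/n$, this holds over any polynomial number of steps with probability tending to one. It therefore suffices to study the chain with $V=\delta\chi g$.

Put $f(m)=m^{k-1}+\sigma m^\nu$. Consider $m\in[-1/2,1-\eps/2]$ if $k$ is odd, and $m\in[\delta,1-\eps/2]$ if $k$ is even. Lemma~\ref{lem:trace} gives
\[
\EE[\chi G]\ge\tfrac13(f_1+f_2)\gtrsim f(m).
\]
This also holds for $k=2$, where $\chi=1$ and $f_1=f_2$. By the definition of $\Lambda$, we have $n\delta|m|\le c_0f(m)$ and $n\delta^2\le c_0f(\delta)\le2c_0f(m)$. For small $c_0$, Lemma~\ref{lem:step} with $s=\delta$ thus gives
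\begin{equation}\label{eq:drift}
\EE\Delta m\ge c_1\delta f(m).
\end{equation}

Define $b_{\ell+1}=b_\ell+c_2\delta f(b_\ell)$, and let $T$ be the first time that $b_\ell\ge1-\eps/2$. Take
\[
b_0=-\frac2{\sqrt{\eps n}},\quad t_\ell=\frac1{\sqrt n}\quad(k\text{ odd}),\qquad\qquad
b_0=\frac{\eps}{4\sqrt n},\quad t_\ell=\frac{\eps b_\ell}2\quad(k\text{ even}).
\]
For even $k$, the law of the data is unchanged by $v\mapsto-v$, so we choose the sign of $v$ to make $m_0\ge0$. In both cases $\PP(m_0<b_0)\le\eps/2$.

We have $f(m)\asymp f(b_\ell)$ whenever $|m-b_\ell|\le t_\ell$; for odd $k$ this uses $n^{-j}\le\sigma$. By \eqref{eq:drift}, Lemma~\ref{lem:barrier} applies for small $c_2$, with $s_\ell=O(\delta)$. Since $\Delta b_\ell\le t_\ell$, we also have
\[
T\lesssim\frac1\delta\int_{b_0}^1\frac{db}{f(b)} .
\]

If $k$ is odd, then $\Lambda\asymp\sigma^\alpha$ and the integral is $O(1/\Lambda)$. Thus $T\lesssim n/(c_0\Lambda^2)\asymp T_n/c_0$, and
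\[
\sum s_\ell^2/t_\ell^2\lesssim Tn\delta^2\lesssim c_0 .
\]
If $k$ is even, then $\Lambda\asymp\sigma$ and the integral is $O(\sigma^{-1}\log n)$. For $k=4$ it is $O(\sigma^{-1})$, because $b_0^2\asymp\sigma$. Again $T\lesssim T_n/c_0$. As $b_{\ell+1}\ge(1+c_2\delta\Lambda)b_\ell$,
\[
\sum s_\ell^2/t_\ell^2\lesssim\delta/(\Lambda b_0^2)\lesssim c_0 .
\]
For small $c_0$, with probability at least $1-\eps$ we therefore have $m_\ell\ge b_\ell-t_\ell$ for all $\ell\le T$. In particular $m_T\ge1-\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(2)}\label{app:block}

Let $K\ge1$ be a constant to be chosen. First run the chain of the preceding proof on the unit sphere, with $\eps/2$ in place of $\eps$, until $b_\ell-t_\ell\ge K/\sqrt n$. For odd $k$ this takes $O_K(1/(\delta\sigma\sqrt n))=O_K(T_n/\sqrt{nq_1})$ steps. For even $k$ it takes $O_K(1/(\delta\sigma))=O_K(T_n/\log n)$ steps. So after $o(T_n)$ samples we have $m\ge K/\sqrt n$, with probability at least $1-\eps/2$.

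Now reset the clock and run \eqref{eq:block}, with $\ell$ counting blocks. Constants may depend on $d$ and $\eps$, but not on $K$. Put $\eps_1=\eps/(16k)$, $b_0=K/\sqrt n$ and $t_\ell=\eps_1b_\ell$. In block $\ell$, with $b=b_\ell$, use
\[
h_1=\frac{f_1(b)}{nb},\qquad h_2=\frac{f_2(b)}{nb},\qquad s^2=d\,h_1^2+\binom{d+1}2h_2^2,\qquad
\Delta b_\ell=\Big(\frac12-2k\eps_1\Big)nbs^2 .
\]
Stop when $b_\ell\ge1-\eps/2$. Since $\sigma\sqrt n=o(1)$, we have $s=O(1/n)$. Consequently $s=o(b)$, $\Delta b_\ell=O(s)$ and $\Delta b_\ell/b_\ell=O(1/n)$.

By Lemma~\ref{lem:trace}, given $g_i$, its coefficient in \eqref{eq:block} is Gaussian with mean $h_1+o(h_2)$ and variance $(d-i+1)h_2^2$. Inner products of distinct $g_i$ are $O(\sqrt n)$ in $L^2$. Hence $\EE\|V\|^2=(1+o(1))ns^2$, and the moment hypotheses of Lemma~\ref{lem:step} hold.

For $(1-\eps_1)b\le m\le b$, we have $f_i(m)\ge(1-k\eps_1)f_i(b)$ for $i=1,2$. Lemma~\ref{lem:trace} then gives
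\[
\EE\ip Vv\ge(1-k\eps_1-o(1))\Big(d\,h_1f_1(b)+\binom{d+1}2h_2f_2(b)\Big)=(1-k\eps_1-o(1))\,nbs^2 .
\]
By Lemma~\ref{lem:step}, $\EE\Delta m\ge(\frac12-k\eps_1-o(1))nbs^2\ge\Delta b_\ell$. So Lemma~\ref{lem:barrier} applies, and its failure probability is
\[
\lesssim\sum_\ell\frac{s^2}{b_\ell^2}\lesssim\frac1n\sum_\ell\frac{\Delta b_\ell}{b_\ell^3}\lesssim\frac1{K^2}.
\]
Choose $K$ to make this at most $\eps/2$. With probability at least $1-\eps$, the final cosine is then at least $(1-\eps_1)(1-\eps/2)\ge1-\eps$.

It remains to count samples. Each block uses $d$ of them and increases $q=b^2$ by at least
\[
2b\,\Delta b_\ell=(1-\eps/4)\,\frac dn\Big(f_1(b)^2+\frac{d+1}2f_2(b)^2\Big)\ge(1-\eps/4)\,\frac dn\,(1-q)^{2j+2}\varphi_d(q).
\]
The relative increments of $q$ are $O(1/n)$, so the number of samples is at most
\[
\frac{(1+o(1))\,n}{1-\eps/4}\int_{1/n}^{1-\eps/2}\frac{dq}{(1-q)^{2j+2}\varphi_d(q)} .
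\]
The range $q\ge n^{-1/2}$ contributes $O(n^{k/2})=o(T_n)$. On the remaining range, $(1-q)^{2j+2}\to1$ uniformly. Including the warm-up, the total is at most $(1+\eps)T_d^\star$. \qed

\section{Proofs of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $\mathcal E_a(y)=e^{\ip ay-\|a\|^2/2}$, so that $\int\mathcal E_a\mathcal E_{a'}=e^{\ip a{a'}}$. For $t>0$, put
\[
p^{(t)}=\EE\,\mathcal E_{\sqrt tA},\qquad \dot p^{(t)}=\partial_s\,\EE\,\mathcal E_{\sqrt t(A+sB)}\big|_{s=0}.
\]
Then $p^{(1)}=p$, $\dot p^{(1)}=\dot p$ and $\|p^{(t)}-1\|_2^2=\EE e^{t\ip A{A'}}-1$. Differentiating $\EE e^{t\ip{A+sB}{A'+s'B'}}$ in $s$ and $s'$ at zero gives $\|\dot p^{(t)}\|_2^2=\cK(t)$.

The Gaussian noise operator with correlation $1/\sqrt3$ sends $\mathcal E_a$ to $\mathcal E_{a/\sqrt3}$. It therefore sends $p^{(3)}-1$ to $p-1$, and $\dot p^{(3)}$ to $\dot p$. By Nelson's hypercontractivity theorem \cite[Chapter~5]{BGL}, it is a contraction from $L^2$ to $L^4$. This proves the bounds on $\|\dot p\|_4$ and $\|p-1\|_4$. Finally, Jensen's inequality gives $\int p^{-4}\le\EE\int\mathcal E_A^{-4}=e^{10\lambda^2}$.
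\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
The variable $\rho$ is symmetric, and $\sqrt n\rho$ converges to a standard Gaussian $Z$ with all its moments. On $[-1,1]$ we have $|F'(r)|\lesssim|r|^{k-1}$ and $|F''(r)|\lesssim|r|^{k-2}$.

For $q\le4n^{-1/2}$, each fixed moment satisfies $\EE(q+|\rho|)^i=O(n^{-i/2})$. This gives all the bounds in (1) except the one on $|\EE F'(r)|$ for even $k$. In that case $F'$ is odd, so
\[
\EE F'(r)=\int_0^q\EE F''(s+(1-q)\rho)\,ds=O(qn^{-j}).
\]

For (2), we have $|\EE[\rho F(r)]|=|\EE[\rho(F(r)-F(q))]|\lesssim\EE\rho^2\lesssim1/n$. Now let $q=o(n^{-1/2})$. If $k$ is odd, the expansion $F(r)=1+t\lambda^2r^k+O(r^{2k})$ gives
\[
n^{j+1}\EE[\rho F(r)]\to t\lambda^2\,\EE Z^{k+1}=t\mu^2(k-2)!! .
\]
If $k$ is even, symmetry gives $\EE[\rho F(r)]=\int_0^q\EE[\rho F'(s+(1-q)\rho)]\,ds$. The integrand, multiplied by $n^{j+1}$, tends uniformly in $s$ to $tk\lambda^2\,\EE Z^k=t\mu^2(k-1)!!$. Both limits agree with the definition of $\sigma^2$.
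\end{proof}

\begin{thebibliography}{99}

\bibitem{ADGM} A.~Anandkumar, Y.~Deng, R.~Ge and H.~Mobahi, \emph{Homotopy analysis for tensor PCA}, COLT, 2017.

\bibitem{ALPC} E.~Aras, K.-Y.~Lee, A.~Pananjady and T.~A.~Courtade, \emph{A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors}, ISIT, 2019.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{BGJ21} G.~Ben Arous, R.~Gheissari and A.~Jagannath, \emph{Online stochastic gradient descent on non-convex losses from high-dimensional inference}, J. Mach. Learn. Res. \textbf{22} (2021).

\bibitem{BGJ24} G.~Ben Arous, R.~Gheissari and A.~Jagannath, \emph{High-dimensional limit theorems for SGD: effective dynamics and critical scaling}, Comm. Pure Appl. Math. \textbf{77} (2024).

\bibitem{BCR} G.~Biroli, C.~Cammarota and F.~Ricci-Tersenghi, \emph{How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA}, J. Phys. A \textbf{53} (2020).

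\bibitem{Chow} Y.~S.~Chow, \emph{A martingale inequality and the law of large numbers}, Proc. Amer. Math. Soc. \textbf{11} (1960).

\bibitem{DNGL} A.~Damian, E.~Nichani, R.~Ge and J.~D.~Lee, \emph{Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models}, NeurIPS, 2023.

\bibitem{DGLF} S.~Ding, Y.~Gu, Y.~Liu and C.~Fang, \emph{Near-optimal tensor PCA via normalized stochastic gradient ascent with overparameterization}, arXiv:2510.14329.

\bibitem{DH21} R.~Dudeja and D.~Hsu, \emph{Statistical query lower bounds for tensor PCA}, J. Mach. Learn. Res. \textbf{22} (2021).

\bibitem{DH24} R.~Dudeja and D.~Hsu, \emph{Statistical-computational trade-offs in tensor PCA and related problems via communication complexity}, Ann. Statist. \textbf{52} (2024).

\bibitem{HSSS} S.~B.~Hopkins, T.~Schramm, J.~Shi and D.~Steurer, \emph{Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors}, STOC, 2016.

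\bibitem{JJS} A.~Jagannath, T.~Jones-McCormick and V.~Sarangian, \emph{High-dimensional limit theorems for SGD: momentum and adaptive step-sizes}, arXiv:2511.03952.

\bibitem{Khoury} M.~Khoury, \emph{Optimal observation time and query complexity for spherical tensor PCA}, arXiv:2612.43030.

\bibitem{KC} O.~Kinouchi and N.~Caticha, \emph{Optimal generalization in perceptrons}, J. Phys. A \textbf{25} (1992).

\bibitem{MR} A.~Montanari and E.~Richard, \emph{A statistical model for tensor PCA}, NeurIPS, 2014.

\bibitem{SS} D.~Saad and S.~A.~Solla, \emph{On-line learning in soft committee machines}, Phys. Rev. E \textbf{52} (1995).

\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC, 2018.

\bibitem{TME} K.~C.~Tsiolis, A.~Mousavi-Hosseini and M.~A.~Erdogdu, \emph{From information to generative exponent: learning rate induces phase transitions in SGD}, arXiv:2510.21020.

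\end{thebibliography}

\end{document}
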